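\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fE}{\mathfrak E}
\newcommand{\eps}{\varepsilon}
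\newcommand{\ns}[1]{\|#1\|_{(s)}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Minimax Regret for Learning a Propagator and a Trading Signal from a Single Price Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an agent who trades one asset on a price predicting signal, and whose trades have linear transient price impact with an unknown propagator. Time is discrete, the noise is Gaussian and the market is never reset, so she has to learn from one price trajectory which carries the impact of all her past trades. For non-negative, non-increasing, convex propagators with a known bound, and a first-order autoregressive reference signal, we prove that the minimax expected regret over $T$ periods is of order $T^{1/4}$ if the signal is known, $T^{1/3}$ if its strength is unknown, and $T^{1/2}$ if its whole profile is unknown within a ball of summable filters. If the propagator is bounded by a given multiple of $(1+t)^{-\beta}$, the first two exponents become $1/(4+2\beta)$ and $1/(3+2\beta)$. Complete monotonicity lowers the first rate to $\log^3T$ and leaves the other two unchanged. For the known signal we express the minimax regret of every class of such propagators through its metric entropy, up to constant factors and an additive $O(\log T)$. One gradient scheme attains all these rates, and it explores only in the third case.
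\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 62L05, 62C20, 62G08, 91G80, 93E35
\item[JEL Classification:] C14, C61, G11
\item[Keywords:] price impact, propagator models, predictive signals, non-episodic learning, minimax regret, metric entropy, Wiener--Hopf factorisation
\end{description}

\tableofcontents

\section{Introduction}

A large trader moves the price against herself, and the displacement fades only slowly once she has stopped. Propagator models \cite{BGPW,Gat} describe this effect by a convolution. If $u_t$ is the number of shares sold in period $t$, then the execution price is
\begin{equation}\label{eq:S}
S_t=A_t+M_t-\sum_{j\ge0}G_ju_{t-j}.
\end{equation}
Here $G$ is the \emph{propagator}, $M$ is a martingale, and the predictable process $A$ is the \emph{signal}, or alpha. Optimal trading is well understood when $G$ and the dynamics of $A$ are given \cite{AJN,LN}. In practice both have to be inferred from prices which the trader is herself moving.

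Neuman and Zhang \cite{NZ} showed that a non-parametric $G$ can be learned while trading. In continuous time, their algorithm has regret of order $N^{3/4}$ after $N$ liquidations, up to logarithms, if the kernel is regular. The exponent is larger for singular kernels. Their framework has two essential features. Each episode starts in a market which has forgotten all earlier trades, and $A$ is observed exactly, so that it can be subtracted from the price.

These features set aside two central difficulties in measuring impact. Brokmann et al.\ \cite{BSKB} find that impact decays over many days, possibly as a power law. They also show that correlated trades, and the signal which motivated them, can make a transient impact look permanent (see also \cite{GW}, and \cite{FSK} for a related identification problem). Since optimal trades are a function of the signal, it is not clear that alpha and impact can be separated without costly experiments.

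The purpose of this paper is to determine the cost of learning when both features are removed. We work in discrete time, with one asset, Gaussian noise and a quadratic inventory penalty. The agent trades for $T$ periods in a market which is never reset. She observes the news that drives the signal, but she may not know how it translates into expected returns. She knows that $G$ is convex and non-increasing with $0\le G_j\le L(1+j)^{-\beta}$, for given $L>0$ and $\beta\ge0$. For a first-order autoregressive reference signal, Theorem \ref{thm:main} gives the following orders of the minimax expected regret. The upper and lower bounds agree up to constant factors.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & convex $G$ & completely monotone $G$\\
\midrule
known signal & $T^{1/(4+2\beta)}$ & $\log^3T$\\
signal of unknown strength & $T^{1/(3+2\beta)}$ & $T^{1/(3+2\beta)}$\\
signal of unknown profile & $T^{1/2}$ & $T^{1/2}$\\
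\bottomrule
\end{tabular}
\end{center}

The three signal classes are specified in Definition \ref{def:classes}. Some restriction on the shape of $G$ is needed: for non-negative definite kernels of bounded norm, the worst-case regret can grow linearly (Proposition \ref{prop:linear}). Since \cite{NZ} treats continuous time and counts episodes, our theorems do not contain theirs.

The closest non-episodic result that we know is due to Park and Van Roy \cite{PVR}. They obtain poly-logarithmic regret for an objective of the same form, when the transient impact is a finite sum of exponentials with known decay rates and only the impact coefficients are learned. Non-parametric estimation from offline episodes is studied in \cite{NSZ,HNT}. To our knowledge, neither upper nor lower bounds were available for a non-parametric propagator without resets. We now describe the three main contributions.
\medskip\\
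\textbf{Separating alpha from impact:}
A position which is eventually unwound leaves no lasting trace in the price, whereas information does. The strength of the signal can therefore be read off the long-run response of the price to news, without any experiment. Slowly decaying impact biases this measurement, and we show that no algorithm can avoid the resulting loss. This gives the middle row of the table. Its rate lies strictly between the logarithmic and square-root rates which are familiar from finite-dimensional adaptive control \cite{Lale,Liu,SF,ZS}.
\medskip\\
\textbf{Regret and metric entropy:}
For a known autoregressive signal, Theorem \ref{thm:entropy} characterises the minimax regret of \emph{every} subclass of our kernels, up to constant factors and an additive $O(\log T)$. The answer is the entropy trade-off which Yang and Barron \cite{YB} use in density estimation. The main step is to show that the information which any algorithm gathers about $G$ is at most a constant times its regret, plus $O(\log T)$.
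\medskip\\
\textbf{Learning without exploration:}
Our algorithm adjusts a trading filter along gradients estimated in closed loop, an idea which goes back to iterative controller tuning \cite{HGGL,KBB}. The gradient contains the adjoint of the impact operator, which is never observed. We show that the error in this term is dominated by the error in the observed impact. When the profile of the signal is unknown, we estimate the adjoint term by randomised trades. It is a Hilbert--Schmidt image of the kernel, so this can be done at a parametric rate.

\paragraph{Organisation of the paper:}
Section \ref{sec:main} contains the model, the main results and the algorithm. Section \ref{sec:control} solves the control problem and bounds the performance gap. Section \ref{sec:est} analyses the estimators, and Section \ref{sec:upper} derives the upper bounds. The lower bounds are proved in Sections \ref{sec:entropy} and \ref{sec:lower}. Section \ref{sec:aux} contains the proofs of three auxiliary results.

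\section{Problem formulation and main results}\label{sec:main}

\subsection{Learning to trade without resets}

\paragraph{Notation.}
A real sequence $f=(f_j)_{j\in\mathbb Z}$ is identified with the series $f(z)=\sum_jf_jz^j$, so products of sequences are convolutions. One-sided sequences and processes are extended by zero, and $(fX)_t=\sum_jf_jX_{t-j}$. We set $f^*(z)=f(1/z)$ and $[f]_+=\sum_{j\ge0}f_jz^j$, and call $f$ \emph{causal} if $f=[f]_+$. We write $\|\cdot\|$ and $\ip{\cdot,\cdot}$ for the norm and inner product of $\ell^2$, and $\|\cdot\|_1$ for the $\ell^1$ norm.

Throughout we fix $\phi,\sigma,L>0$ and $\beta\ge0$, and define
\[
s=1+\beta,\qquad \ns f=\sup_{m\ge0}\,(1+m)^s\sum_{|j|\ge m}|f_j|.
\]
Then $\|f\|\le\|f\|_1\le\ns f$ and $|jf_j|\le\ns f$. Moreover,
\begin{equation}\label{eq:alg}
\sum_j|j|f_j^2\le\ns f^2,\qquad \ns{fg}\le2^s\big(\ns f\|g\|_1+\|f\|_1\ns g\big),
\end{equation}
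where the second bound holds because $|i+j|\ge m$ forces $|i|\ge m/2$ or $|j|\ge m/2$. We also fix a causal sequence $\psi\ne0$ with $\ns\psi<\infty$, the \emph{reference signal}. Constants $c,C>0$ may change from line to line, and depend only on $\phi,\sigma,L,\beta$ and $\psi$. The symbol $\asymp$ denotes upper and lower bounds with such constants.

\paragraph{Optimal trading with known coefficients.}
Let $(w_t)_{t\ge1}$ and $(\xi_t)_{t\ge1}$ be independent sequences of independent standard normal variables. We call $w$ the \emph{news}. A model is a pair $\theta=(\alpha,G)$ of causal sequences. The price is given by \eqref{eq:S}, with $S_0=A_0=M_0=0$ and
\[
A_{t+1}-A_t=(\alpha w)_t,\qquad M_{t+1}-M_t=\sigma\xi_{t+1}.
\]
The agent holds $Q_t$ shares after trading in period $t$, so $u_t=Q_{t-1}-Q_t$. She starts and ends with no position, that is, $Q_t=0$ for $t\notin\{1,\dots,T\}$. The returns $y_t=S_t-S_{t-1}$ satisfy
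\begin{equation}\label{eq:y}
y=z\alpha w+hQ+\sigma\xi,\qquad h=h_G:=(1-z)^2G.
\end{equation}
Let $U$ be an independent random seed, let $\cF_t$ be generated by $U$, $(w_i)_{i\le t}$ and $(\xi_i)_{i<t}$, and let $\cA$ be the space of adapted, square integrable $(Q_t)_{1\le t\le T}$. The agent maximises over $\cA$ the revenue-risk functional
\begin{equation}\label{eq:J}
J^\theta(Q)=\E\Big[\sum_{t=1}^{T+1}S_tu_t-\phi\sum_{t=1}^TQ_t^2\Big].
\end{equation}
This is a discrete-time version of the functional in \cite{AJN,NZ}, with the temporary impact included in $G_0$. An agent who knows $\theta$ can recover $\xi$ from the prices, so all of $\cA$ is available to her.

\paragraph{Optimal trading with unknown coefficients.}
A \emph{learning algorithm} chooses $Q_t$ as a measurable function of $U$, $(w_i)_{i\le t}$ and $(S_i)_{i<t}$. It does not observe $A$ or $M$. Its regret is
\[
R_T(\theta)=\sup_{Q'\in\cA}J^\theta(Q')-J^\theta(Q),
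\]
and we set $R_T(\theta)=\infty$ if $Q$ is not square integrable. For a class $\cS$ of signals and a class $\cG$ of kernels, the minimax regret is
\[
\fR_T(\cS,\cG)=\inf\,\sup_{\theta\in\cS\times\cG}R_T(\theta).
\]
The infimum is over all learning algorithms, which may depend on $T,\phi,\sigma,\cS$ and $\cG$.

\begin{definition}[Classes of kernels and signals]\label{def:classes}
Let $\cK_\beta$ be the set of convex, non-increasing sequences $(G_j)_{j\ge0}$ with $0\le G_j\le L(1+j)^{-\beta}$. Let $\cM_\beta$ be the set of $G\in\cK_\beta$ which are completely monotone, that is, $G_j=\int_{[0,1]}r^j\mu(dr)$ for a finite measure $\mu\ge0$, where $0^0=1$. Define
\[
\cS_1=\{\psi\},\qquad \cS_2=\{b\psi:|b|\le2\},\qquad \cS_3=\{\alpha\text{ causal}:\ns\alpha\le2\ns\psi\}.
\]
\end{definition}

Up to scaling, $\cM_\beta$ contains temporary impact, exponential kernels and the power law $(1+j)^{-\beta}$. The kernels need not be summable if $\beta\le1$, and they may have a permanent component if $\beta=0$.

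\subsection{The minimax regret}

Some of our lower bounds use the discrete analogue of the Ornstein--Uhlenbeck signal of \cite{BSKB,LN}.

\begin{assumption}\label{ass:ar}
There exists $\rho\in[0,1)$ such that $\psi_j=\rho^j$ for all $j\ge0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:ar}, the following hold for all sufficiently large $T$.
\begin{enumerate}[(1)]
\item $\fR_T(\cS_1,\cK_\beta)\asymp T^{1/(4+2\beta)}$ and $\fR_T(\cS_1,\cM_\beta)\asymp\log^3T$.
\item $\fR_T(\cS_2,\cK_\beta)\asymp\fR_T(\cS_2,\cM_\beta)\asymp T^{1/(3+2\beta)}$.
\item $\fR_T(\cS_3,\cK_\beta)\asymp\fR_T(\cS_3,\cM_\beta)\asymp T^{1/2}$.
\end{enumerate}
Without Assumption \ref{ass:ar}, item (3) and the upper bounds in (1) remain true. So do the upper bounds in (2), provided that $\psi(1)\ne0$.
\end{theorem}

The proof of Theorem \ref{thm:main} is completed in Section \ref{sec:lower}.

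\begin{remark}
The condition $\psi(1)\ne0$ says that news predicts a lasting price move. The lower bound in (2) uses only kernels made of a temporary impact and two exponentials, with decay times of order $T^{1/(3+2\beta)}$. It is therefore caused by slow decay, and not by the dimension of the class. All lower bounds also apply to algorithms which pause trading in order to observe the signal alone.
\end{remark}

Item (1) is a case of a general result. For a non-empty $\cG\subset\cK_\beta$, let $\cN(\cG,\eps)$ be the smallest size of an $\eps$-net in $\cG$ for the metric $\|h_G-h_{G'}\|$, and set
\[
\fE_T(\cG)=\inf_{\eps>0}\big\{T\eps^2+\log\cN(\cG,\eps)\big\}.
\]

\begin{theorem}\label{thm:entropy}
Under Assumption \ref{ass:ar}, for every non-empty $\cG\subset\cK_\beta$ and every $T\ge2$,
\[
c\,\fE_T(\cG)-C\log T\le\fR_T(\cS_1,\cG)\le C\big(\fE_T(\cG)+\log T\big).
\]
The constants do not depend on $\cG$, and the upper bound holds without Assumption \ref{ass:ar}.
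\end{theorem}

\begin{proposition}\label{prop:cover}
For all sufficiently small $\eps>0$,
\[
\log\cN(\cK_\beta,\eps)\asymp\eps^{-2/(3+2\beta)},\qquad\log\cN(\cM_\beta,\eps)\asymp\log^3(1/\eps).
\]
\end{proposition}

Theorem \ref{thm:entropy} is proved in Section \ref{sec:entropy} and Proposition \ref{prop:cover} in Section \ref{sec:aux}. The first entropy estimate is of the type introduced by Birman and Solomjak \cite{BS}. The second is the analogue, in our metric, of a theorem of Gao, Li and Wellner \cite{GLW} on Laplace transforms.

The next result, proved in Section \ref{sec:lower}, shows that the absence of price manipulation cannot replace convexity. Its kernels satisfy $\|G\|_1\le2L$, and they are non-negative definite because $\operatorname{Re}G\ge0$ on the unit circle.

\begin{proposition}\label{prop:linear}
Let $\psi(z)=1$, and let $\cG$ consist of $G(z)=L$ and $G(z)=L(1+z^m)$, $m\ge1$. Then $\liminf_{m\to\infty}\fR_{2m}(\cS_1,\cG)/m>0$.
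\end{proposition}

\subsection{A gradient algorithm and its regret bound}

We show in Section \ref{sec:control} that, up to a bounded error, the optimal position is a time-invariant filter $k^\theta w$ of the news. Here $k^\theta$ is the unique causal zero in $\ell^2$ of the gradient
\begin{equation}\label{eq:grad}
g^\theta(k)=\alpha-[\Phi k]_+,\qquad\Phi=2\phi-z^{-1}h-zh^*.
\end{equation}
Moreover, there is a constant $B$ with $\ns{k^\theta}\le B$ for all $\theta\in\cS_3\times\cK_\beta$.

If the agent holds $Q=kw$, then the returns are $y=fw+\sigma\xi$, where $f=z\alpha+hk$ is the \emph{response function}. In these terms,
\begin{equation}\label{eq:grad2}
g^\theta(k)=[z^{-1}f]_+-2\phi k+[zh^*k]_+.
\end{equation}
The first term can be estimated directly from the returns, but the last cannot. However, $|v^*|=|v|$ on the unit circle for every real $v\in\ell^1$, so Parseval's identity gives
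\begin{equation}\label{eq:adjoint}
\|[zv^*k]_+\|\le\|vk\|.
\end{equation}
Thus a kernel which reproduces the impact $hk$ of the current strategy also reproduces the adjoint term, even if it is far from the true kernel.

Set $\Lambda=2\phi+8L$ and $\kappa=1-2\phi/\Lambda$. Phase $m\ge0$ of the algorithm consists of the periods $t_m<t\le t_{m+1}$, where $t_0=0$ and $t_{m+1}-t_m=n_m=\lceil\kappa^{-m}\rceil$. Let $\Pi$ be the $\ell^2$ projection onto the closed convex set $\{k\text{ causal}:\ns k\le B\}$. The seed $U$ is a sequence $(\eta_t)$ of independent standard normal variables.

\begin{algo}\label{algo}
Set $k^0=0$. For $m=0,1,\dots$, do the following until time $T$ is reached.
\begin{enumerate}[1.]
\item During phase $m$, hold $Q_t=\sum_{0\le j<t-t_m}k^m_jw_{t-j}+\delta_m\eta_t$.
\item Compute the empirical response $\hat f^m_j=n_m^{-1}\sum_{t=t_m+j+1}^{t_{m+1}}y_tw_{t-j}$, $j\ge0$, and the estimates $\tilde f,\tilde h$ specified below.
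\item Set $\tilde g^m=[z^{-1}\tilde f]_+-2\phi k^m+[z\tilde h^*k^m]_+$ and $k^{m+1}=\Pi(k^m+\tilde g^m/\Lambda)$.
\end{enumerate}
\end{algo}

\noindent\emph{Case 1: $\theta\in\cS_1\times\cG$ with $\cG\subset\cK_\beta$.} Take $\delta_m=0$. Fix $\eps>0$ and an $\eps$-net $\cG'\subset\cG$ with $T\eps^2+\log|\cG'|\le\fE_T(\cG)+1$. For a small constant $\zeta>0$, define probabilities on $\cG'$ by
\[
\pi_m(G')\propto\exp\Big(-\zeta\sum_{i\le m}\ell_i(G')\Big),\qquad\ell_i(G')=n_i\|\hat f^i-z\psi-h_{G'}k^i\|^2.
\]
Set $\tilde h=\sum_{G'}\pi_m(G')h_{G'}$ and $\tilde f=z\psi+\tilde hk^m$.

\smallskip\noindent\emph{Case 2: $\theta\in\cS_2\times\cK_\beta$ and $\psi(1)\ne0$.} Take $\delta_m=0$ and $p=\lceil n_m^{1/(2s+1)}\rceil$. Set $\tilde f=\sum_{j<p}\hat f^m_jz^j$ and $\tilde b=\tilde f(1)/\psi(1)$. Let $\tilde h$ be a measurably chosen minimiser of $\|\tilde f-z\tilde b\psi-h'k^m\|$ over $h'\in\{h_{G'}:G'\in\cK_\beta\}$. This set is compact in $\ell^1$ by Lemma \ref{lem:apriori}.

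\smallskip\noindent\emph{Case 3: $\theta\in\cS_3\times\cK_\beta$.} Take $\delta_m=n_m^{-1/4}$, define $\tilde f$ as in Case 2, and set
\[
\tilde h_j=\frac1{n_m\delta_m}\sum_{t=t_m+j+1}^{t_{m+1}}y_t\eta_{t-j},\qquad j\ge0.
\]

\begin{theorem}\label{thm:upper}
Let $\mathfrak r_T$ equal $\fE_T(\cG)+\log T$ in Case 1, $T^{1/(3+2\beta)}$ in Case 2 and $T^{1/2}$ in Case 3. For a suitable constant $\zeta$, Algorithm \ref{algo} satisfies $R_T(\theta)\le C\mathfrak r_T$ for all $T\ge2$ and all $\theta$ in the respective class.
\end{theorem}

The proof is given in Section \ref{sec:upper}. Only the agent's filter restarts between phases. The impact of her earlier trades stays in the price.

\section{The control problem and the performance gap}\label{sec:control}

Throughout this section $\theta\in\cS_3\times\cK_\beta$.

\begin{lemma}\label{lem:apriori}
We have $h(1)=0$ and $\ns h\le C$, and $2\phi\le\Phi\le\Lambda$ on the unit circle.
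\end{lemma}

\begin{proof}
The differences $d_i=G_i-G_{i+1}$ are non-negative and non-increasing. Hence $(1+i)d_i/2\le G_{\lfloor i/2\rfloor}$ and $d_i\le C(1+i)^{-s}$. We have $h_0=G_0$, $h_1=-G_0-d_0$ and $h_j=d_{j-2}-d_{j-1}\ge0$ for $j\ge2$. Thus $\sum_{j\ge m}|h_j|=d_{m-2}$ for $m\ge2$, which gives the first two claims. Using $h(1)=0$,
\[
\Phi(e^{i\omega})=2\phi+2\sum_{j\ne1}h_j\big(1-\cos((j-1)\omega)\big).
\]
The coefficients $h_j$ in this sum are non-negative, with total $G_0+d_0\le2L$.
\end{proof}

\begin{lemma}\label{lem:wh}
We can write $\Phi=\Psi\Psi^*$, where $\Psi$ and $1/\Psi$ are causal, $\ns\Psi+\ns{1/\Psi}\le C$, and $2\phi\le|\Psi(z)|^2\le\Lambda$ for $|z|\le1$.
\end{lemma}

The proof of Lemma \ref{lem:wh} is deferred to Section \ref{sec:aux}. By Lemma \ref{lem:apriori}, the map $k\mapsto[\Phi k]_+$ is self-adjoint on causal $\ell^2$ sequences, with spectrum in $[2\phi,\Lambda]$. Hence $g^\theta$ has a unique zero $k^\theta$, and for all causal $k\in\ell^2$,
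\begin{equation}\label{eq:toeplitz}
2\phi\|k-k^\theta\|\le\|g^\theta(k)\|\le\Lambda\|k-k^\theta\|,\qquad\|k+g^\theta(k)/\Lambda-k^\theta\|\le\kappa\|k-k^\theta\|.
\end{equation}
The zero is given by the classical Wiener--Hopf formula
\begin{equation}\label{eq:k}
k^\theta=\Psi^{-1}[\alpha/\Psi^*]_+.
\end{equation}
Indeed, with this choice $\alpha-\Phi k^\theta=\Psi^*(\alpha/\Psi^*-[\alpha/\Psi^*]_+)$ contains only negative powers of $z$. By \eqref{eq:alg} and Lemma \ref{lem:wh}, $\ns{k^\theta}\le B$ for a constant $B$.

\begin{proposition}\label{prop:gap}
Let $Q\in\cA$, and set $D_T(\theta)=\E\sum_{t=1}^T(Q_t-(k^\theta w)_t)^2$. The regret of $Q$ satisfies
\[
cD_T(\theta)-C\le R_T(\theta)\le C(D_T(\theta)+1).
\]
\end{proposition}

\begin{proof}
Summation by parts gives $\sum_{t\le T+1}S_tu_t=\sum_{t\le T}Q_ty_{t+1}$. By \eqref{eq:y},
\[
J^\theta(Q)=\E\big[\ip{Q,\alpha w}-\tfrac12\ip{Q,\Phi Q}\big].
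\]
Since $\Phi$ is bounded and at least $2\phi$, there is a unique maximiser $Q^\circ\in\cA$, and
\begin{equation}\label{eq:foc}
\E\ip{Y,\alpha w-\Phi Q^\circ}=0\quad(Y\in\cA),\qquad R_T(\theta)=\tfrac12\E\ip{Q-Q^\circ,\Phi(Q-Q^\circ)}.
\end{equation}
Let $Q^\theta$ be the restriction of $k^\theta w$ to $\{1,\dots,T\}$, and let $Y=Q^\circ-Q^\theta$. It suffices to show that $\E\|Y\|^2\le C$. We have $\E[(\Phi k^\theta w)_t\mid\cF_t]=([\Phi k^\theta]_+w)_t=(\alpha w)_t$. Together with \eqref{eq:foc}, this gives
\[
2\phi\,\E\|Y\|^2\le\E\ip{Y,\alpha w-\Phi Q^\theta}=\E\sum_{t=1}^TY_t\sum_{i>T}\Phi_{t-i}(k^\theta w)_i.
\]
The inner sum has $L^2(\PP)$ norm at most $B\sum_{|j|>T-t}|\Phi_j|\le C/(T-t+1)$. These bounds are square summable in $t$, so the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Analysis of the estimators}\label{sec:est}

We use two standard facts, which follow by diagonalising the symmetric part of $\mathsf M$. If $X$ is a standard Gaussian vector and $\mathsf M$ is a square matrix with Frobenius norm $\|\mathsf M\|_F$, then
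\begin{equation}\label{eq:chaos}
\operatorname{Var}(X^\top\mathsf MX)\le2\|\mathsf M\|_F^2,\qquad\E\,e^{X^\top\mathsf MX-\operatorname{tr}\mathsf M}\le e^{2\|\mathsf M\|_F^2}\ \text{ if }\|\mathsf M\|_{\rm op}\le\tfrac14.
\end{equation}

Fix a phase $m$ and write $n,\delta,k,\hat f$ for $n_m,\delta_m,k^m,\hat f^m$. Let $f=z\alpha+hk$, so that $\ns f\le C$. Let $\cH_m$ be generated by $(w_t,\eta_t,\xi_t)_{t\le t_m}$. Write $\bar w_i=w_{t_m+i}$ for $1\le i\le n$, and define $\bar\eta,\bar\xi,\bar y$ in the same way. By \eqref{eq:y},
\begin{equation}\label{eq:phase}
\bar y_i=(f\bar w)_i+\delta(h\bar\eta)_i+\sigma\bar\xi_i+Z_i,\qquad Z_i=\sum_{j\ge i}\big(\alpha_{j-1}w_{t_m+i-j}+h_jQ_{t_m+i-j}\big).
\end{equation}
The vector $Z$ is the effect of all earlier phases, and it is $\cH_m$-measurable. Since $\E Q_t^2\le B^2+1$, Minkowski's inequality gives $\E Z_i^2\le Ci^{-2}$. Hence $\E\|Z\|^2\le C$.

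\begin{lemma}\label{lem:response}
There are constants $c_0,C_0>0$ such that, for every causal $\cH_m$-measurable $v\in\ell^1$,
\begin{align}
\E[\ip{\hat f-f,v}^2\mid\cH_m]&\le C(1+\|Z\|^2)\|v\|^2/n,\label{eq:var}\\
\E[e^{n\ip{\hat f-f,v}}\mid\cH_m]&\le e^{C_0(n\|v\|^2+1+\|Z\|^2)}\quad\text{if }\|v\|_1\le c_0.\label{eq:mgf}
\end{align}
In Case 3, \eqref{eq:var} also holds with $\delta(\tilde h-h)$ in place of $\hat f-f$.
\end{lemma}

\begin{proof}
Given $\cH_m$, the vector $X=(\bar w,\bar\eta,\bar\xi)\in\mathbb R^{3n}$ is standard Gaussian. Write $\bar y=\mathsf FX+Z$ and $((v\bar w)_i)_{i\le n}=\mathsf VX$. Then $\|\mathsf F\|_{\rm op}\le C$, $\|\mathsf V\|_{\rm op}\le\|v\|_1$ and $\|\mathsf V\|_F^2\le n\|v\|^2$. Set $\mathsf M=\mathsf F^\top\mathsf V$. Since $\operatorname{tr}\mathsf M=\sum_j(n-j)_+f_jv_j$, we have
\[
n\ip{\hat f-f,v}=\big(X^\top\mathsf MX-\operatorname{tr}\mathsf M\big)+Z^\top\mathsf VX-\sum_j\min(j,n)f_jv_j.
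\]
For the first term, $\|\mathsf M\|_F^2\le Cn\|v\|^2$ and $\|\mathsf M\|_{\rm op}\le C\|v\|_1$. Let $a=\min(\sqrt n\|v\|,\|v\|_1)$. The second term is centred Gaussian with variance at most $a^2\|Z\|^2$. The third is bounded by $Ca$, because $\sum_jjf_j^2\le C$ and $|jf_j|\le C$. Now \eqref{eq:chaos} gives \eqref{eq:var}, and together with the Cauchy--Schwarz inequality it gives \eqref{eq:mgf}. For the last claim, replace $v\bar w$ by $v\bar\eta$ and $f$ by $\delta h$.
\end{proof}

Let $\bar m$ be the last index with $t_{\bar m}<T$. Since the phases grow geometrically,
\begin{equation}\label{eq:geom}
\bar m+1\le C\log T,\qquad\sum_{m\le\bar m}n_m^a\le CT^a\quad\text{for }a\in\big\{\tfrac1{2s+1},\tfrac12,1\big\}.
\end{equation}

\begin{proposition}\label{prop:graderr}
Let $e_m^2=\E\|\tilde g^m-g^\theta(k^m)\|^2$. In each of the three cases, $\sum_{m<\bar m}n_me_m^2\le C\mathfrak r_T$.
\end{proposition}

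\begin{proof}
By \eqref{eq:grad2},
\begin{equation}\label{eq:split}
\|\tilde g^m-g^\theta(k)\|\le\|\tilde f-f\|+\|[z(\tilde h-h)^*k]_+\|.
\end{equation}

\emph{Case 1.} For $G'\in\cG'$ let $v_m(G')=(h_{G'}-h)k^m$, and write $\pi_m[\cdot]$ for averages over $G'$. By \eqref{eq:adjoint}, \eqref{eq:split} and Jensen's inequality, $e_m^2\le4\E\,\pi_m[\|v_m\|^2]$. Put
\[
\lambda_m(G')=\ell_m(G')-\ell_m(G)=n_m\|v_m(G')\|^2-2n_m\ip{\hat f-f,v_m(G')}.
\]
Then $\pi_m\propto\pi_{m-1}e^{-\zeta\lambda_m}$, where $\pi_{-1}$ is uniform. Jensen's inequality under $\pi_m$ gives
\begin{equation}\label{eq:tele}
\tfrac\zeta2n_m\pi_m[\|v_m\|^2]\le\log\pi_{m-1}\big[e^{-\zeta\lambda_m+\zeta n_m\|v_m\|^2/2}\big]-\log\pi_{m-1}\big[e^{-\zeta\lambda_m}\big].
\end{equation}
This is the usual starting point for exponential weights (see \cite{TZ}).

As $\|v_m\|_1\le C$, we can fix $\zeta$ such that $2\zeta\|v_m\|_1\le c_0$ and $4C_0\zeta^2\le\zeta/2$. The weights $\pi_{m-1}$ are $\cH_m$-measurable. By \eqref{eq:mgf} with $v=2\zeta v_m$ and the conditional Jensen inequality, the first logarithm in \eqref{eq:tele} has expectation at most $C_0(1+\E\|Z\|^2)\le C$. The remaining terms telescope, and their sum is
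\[
-\log\pi_{-1}\big[e^{-\zeta\sum_{m<\bar m}\lambda_m}\big]\le\log|\cG'|+\zeta\sum_{m<\bar m}\lambda_m(G^\circ),
\]
where $G^\circ\in\cG'$ is a point nearest to $G$. Since $\|v_m(G^\circ)\|\le B\eps$, \eqref{eq:var} yields $\E\lambda_m(G^\circ)\le C(n_m\eps^2+1)$. Summing \eqref{eq:tele} and using \eqref{eq:geom}, we obtain
\[
\sum_{m<\bar m}n_me_m^2\le C\big(\log|\cG'|+T\eps^2+\log T\big)\le C\mathfrak r_T.
\]

\emph{Case 2.} Apply \eqref{eq:var} to $v=z^j$ for $j<p$ and to $v=\sum_{j<p}z^j$. Since $\sum_{j\ge p}|f_j|\le Cp^{-s}$,
\begin{equation}\label{eq:trunc}
\E\|\tilde f-f\|^2+\E|\tilde f(1)-f(1)|^2\le C(p/n+p^{-2s})\le Cn^{-2s/(2s+1)}.
\end{equation}
As $h(1)=0$, we have $f(1)=b\psi(1)$, whatever the kernel and the strategy. So the same bound holds for $\E|\tilde b-b|^2$. By the definition of $\tilde h$,
\[
\|(\tilde h-h)k\|\le2\|\tilde f-z\tilde b\psi-hk\|\le2\|\tilde f-f\|+2|\tilde b-b|\,\|\psi\|.
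\]
Hence \eqref{eq:adjoint} and \eqref{eq:split} give $n_me_m^2\le Cn_m^{1/(2s+1)}$. Since $2s+1=3+2\beta$, the claim follows from \eqref{eq:geom}.

\emph{Case 3.} The $j$-th coefficient of $[z(\tilde h-h)^*k]_+$ is $\sum_{i\ge0}(\tilde h_i-h_i)k_{i+j-1}$. By \eqref{eq:alg},
\[
\sum_{i,j\ge0}k_{i+j-1}^2=\sum_{l\ge0}(l+2)k_l^2\le3B^2.
\]
Applying Lemma \ref{lem:response} to each coefficient, we get $\E\|[z(\tilde h-h)^*k]_+\|^2\le C/(n\delta^2)=Cn^{-1/2}$. The bound \eqref{eq:trunc} still holds, so $n_me_m^2\le Cn_m^{1/2}$. We conclude by \eqref{eq:geom}.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

The projection $\Pi$ is non-expansive and fixes $k^\theta$. By \eqref{eq:toeplitz},
\[
\|k^{m+1}-k^\theta\|\le\kappa\|k^m-k^\theta\|+\|\tilde g^m-g^\theta(k^m)\|/\Lambda.
\]
Therefore $x_m=\kappa^{-m/2}(\E\|k^m-k^\theta\|^2)^{1/2}$ satisfies $x_0\le B$ and $x_{m+1}\le\sqrt\kappa\,x_m+C\sqrt{n_m}\,e_m$. Young's convolution inequality and Proposition \ref{prop:graderr} give
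\[
\sum_{m\le\bar m}n_m\E\|k^m-k^\theta\|^2\le2\sum_{m\le\bar m}x_m^2\le C\Big(1+\sum_{m<\bar m}n_me_m^2\Big)\le C\mathfrak r_T.
\]
For $t=t_m+i$ with $1\le i\le n_m$,
\[
Q_t-(k^\theta w)_t=\sum_{j<i}(k^m_j-k^\theta_j)w_{t-j}-\sum_{j\ge i}k^\theta_jw_{t-j}+\delta_m\eta_t.
\]
Conditioning on $\cH_m$ shows that the three terms are orthogonal. By \eqref{eq:alg}, phase $m$ contributes at most $n_m\E\|k^m-k^\theta\|^2+B^2+n_m\delta_m^2$ to $D_T(\theta)$. Using \eqref{eq:geom}, we find $D_T(\theta)\le C\mathfrak r_T$. Proposition \ref{prop:gap} completes the proof.\qed

\section{Proof of Theorem \ref{thm:entropy}}\label{sec:entropy}

The upper bound is contained in Theorem \ref{thm:upper}. For the lower bound we impose Assumption \ref{ass:ar}, and write $k^G$ for $k^{(\psi,G)}$. The first lemma shows that the optimal filter determines the kernel up to one real parameter.

\begin{lemma}\label{lem:inverse}
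For all $G,G'\in\cK_\beta$, we have $\|h_G-h_{G'}\|\le C\big(\|k^G-k^{G'}\|+|G_0-G'_0|\big)$.
\end{lemma}

\begin{proof}
Since $[z^{-i}\psi]_+=\rho^i\psi$ for $i\ge0$, formula \eqref{eq:k} becomes $k^G=\psi/\Upsilon$, where $\Upsilon=\Psi(\rho)\Psi$. We mark the corresponding objects for $G'$ by a prime. On the closed unit disc, $2\phi\le|\Upsilon|\le\Lambda$ and $|\psi|\ge1/2$. Hence $\|\Upsilon-\Upsilon'\|\le C\|k^G-k^{G'}\|$. The same bound holds for $|\Upsilon(\rho)-\Upsilon'(\rho)|$, by the Cauchy--Schwarz inequality. As $\Phi=|\Upsilon|^2/\Upsilon(\rho)$ on the circle, $\|\Phi-\Phi'\|\le C\|k^G-k^{G'}\|$. Finally, \eqref{eq:grad} gives
\[
h_0=G_0,\qquad h_1=\phi-\Phi_0/2,\qquad h_2=-\Phi_1-G_0,\qquad h_{j+1}=-\Phi_j\quad(j\ge2).\qedhere
\]
\end{proof}

The second lemma, proved in Section \ref{sec:aux}, compares $N_n(v)=\sum_{t=n}^{2n-1}(vw)_t^2$ with $n\|v\|^2$.

\begin{lemma}\label{lem:iso}
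For every $n\ge1$ there is a random variable $\Xi_n\ge0$ with $\E\Xi_n\le C$ such that, simultaneously for all causal $v$ with $\ns v\le1$,
\[
n\|v\|^2\le4N_n(v)+\Xi_n,\qquad N_n(v)\le4n\|v\|^2+\Xi_n.
\]
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:entropy}]
Fix $\eps>0$ and an algorithm whose worst-case regret $R$ over $\cS_1\times\cG$ is finite. A maximal subset of $\cG$ with mutual distances greater than $\eps$ is an $\eps$-net. It is finite by compactness. By the pigeonhole principle, it contains a set $\mathcal P$ with
\begin{equation}\label{eq:pack}
|\mathcal P|\ge\cN(\cG,\eps)/(LT+1),
\end{equation}
on which $G_0$ varies by at most $1/T$. Let $G$ be uniform on $\mathcal P$ and independent of $(U,w,\xi)$. Expectations now include the average over $G$. Set $V=Q-k^Gw$. By Proposition \ref{prop:gap}, $\E\sum_{t\le T}V_t^2\le C(R+1)$.

\emph{Step 1: the positions reveal the kernel.} Let $\mathcal I_m=\{2^m,\dots,2^{m+1}-1\}$, and let $m_T$ be the last index with $\mathcal I_{m_T}\subset[1,T]$. Then $2^{m_T}\ge T/4$. For $0\le m\le m_T$, let $\hat G^m$ minimise $\sum_{t\in\mathcal I_m}(Q_t-(k^{G'}w)_t)^2$ over $G'\in\mathcal P$. Let $\hat G^{-1}\in\mathcal P$ be fixed, and put $d^m=h_{\hat G^m}-h_G$. By minimality, $N_{2^m}(k^{\hat G^m}-k^G)\le4\sum_{t\in\mathcal I_m}V_t^2$. Lemmas \ref{lem:inverse} and \ref{lem:iso} then give
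\begin{equation}\label{eq:block}
2^m\E\|d^m\|^2\le C\Big(1+\E\sum_{t\in\mathcal I_m}V_t^2\Big),\qquad0\le m\le m_T.
\end{equation}

\emph{Step 2: regret bounds information.} Let $I$ be the mutual information between $G$ and the data $(U,(w_t)_{t\le T},(y_t)_{t<2^{m_T+1}})$. It is at most the average relative entropy of the law of the data given $G$, with respect to any fixed law. We choose the law under which $(U,w)$ is unchanged and, for $t\in\mathcal I_m$, the return $y_t$ is generated by \eqref{eq:y} with the kernel $\hat G^{m-1}$. This is well defined, because $\hat G^{m-1}$ and $Q_1,\dots,Q_t$ are functions of $U$, $w$ and earlier returns. The chain rule gives
\[
\sigma^2I\le\frac12\,\E\sum_{m\le m_T}\sum_{t\in\mathcal I_m}(d^{m-1}Q)_t^2\le\E\sum_{m\le m_T}N_{2^m}(d^{m-1}k^G)+\E\sum_{m\le m_T}\sum_{t\in\mathcal I_m}(d^{m-1}V)_t^2.
\]
We have $\ns{d^{m-1}k^G}\le C$ and $\|d^{m-1}k^G\|\le B\|d^{m-1}\|$. By Lemma \ref{lem:iso} and \eqref{eq:block}, the first term on the right is at most $C(R+\log T)$.

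For the second term, the Cauchy--Schwarz inequality gives $(d^{m-1}V)_t^2\le C\sum_i|d^{m-1}_{t-i}|V_i^2$. Fix $i\in\mathcal I_l$. The sum $\sum_{t\in\mathcal I_m}|d^{m-1}_{t-i}|$ vanishes for $m<l$, and it is at most $C$ for $m\in\{l,l+1\}$. For $m\ge l+2$ it is at most $C2^{-m}$, since then $t-i\ge2^{m-1}$. So the second term is at most $C\E\sum_{i\le T}V_i^2$, and we obtain
\begin{equation}\label{eq:info}
I\le C(R+\log T).
\end{equation}

\emph{Step 3: conclusion.} By \eqref{eq:block} and Markov's inequality, $\PP(\hat G^{m_T}\ne G)\le C(R+1)/(T\eps^2)$. If this probability exceeds $1/2$, then $T\eps^2\le C(R+1)$. Otherwise Fano's inequality gives $I\ge\frac12\log|\mathcal P|-\log2$. In both cases, \eqref{eq:pack} and \eqref{eq:info} yield
\[
\min\{T\eps^2,\log\cN(\cG,\eps)\}\le C(R+\log T).
\]
We may assume that $\fE_T(\cG)>0$. Choose $\eps$ with $T\eps^2=\fE_T(\cG)/2$. The definition of $\fE_T$ gives $\log\cN(\cG,\eps)\ge\fE_T(\cG)/2$, and the result follows.
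\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:linear}}\label{sec:lower}

The remaining lower bounds in Theorem \ref{thm:main} use two models which look alike under optimal trading but require different strategies. The same mechanism underlies the square-root lower bounds of \cite{SF,ZS}.

\begin{lemma}\label{lem:two}
Let $\theta^0,\theta^1\in\cS_3\times\cK_\beta$ and $k=k^{\theta^0}$. Write $\Delta$ for the change in a quantity from $\theta^0$ to $\theta^1$, and set $\Delta f=z\Delta\alpha+(\Delta h)k$. If $\Delta h\ne0$ and $T\|\Delta f\|^2\le\sigma^2/600$, then every algorithm satisfies
\[
\max_{i=0,1}R_T(\theta^i)\ge c\min\big\{\|\Delta h\|_1^{-2},\ T\|[z(\Delta h)^*k]_+\|^2\big\}-C.
\]
\end{lemma}

\begin{proof}
By Proposition \ref{prop:gap}, we may assume that $\|\Delta h\|_1^2D_T(\theta^0)\le\sigma^2/600$. Let $\PP_i$ be the law of $(U,(w_t,y_t)_{t\le T})$ under $\theta^i$. By \eqref{eq:y}, the relative entropy of $\PP_0$ with respect to $\PP_1$ is
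\[
\frac1{2\sigma^2}\E_0\sum_{t\le T}\big((\Delta f)w+(\Delta h)(Q-kw)\big)_t^2\le\frac{T\|\Delta f\|^2+\|\Delta h\|_1^2D_T(\theta^0)}{\sigma^2}\le\frac1{300}.
\]
By Pinsker's inequality, the total variation distance is at most $1/24$.

Let $\Delta k=k^{\theta^1}-k$ and $W=\sum_{t\le T}((\Delta k)w)_t^2$. This non-negative Gaussian quadratic form satisfies $\E W^2\le3(\E W)^2$. By the Paley--Zygmund inequality, $W\ge\E W/2$ with probability at least $1/12$. On this event, one of the sums $X_i=\sum_{t\le T}(Q_t-(k^{\theta^i}w)_t)^2$ is at least $\E W/8$. Hence
\[
D_T(\theta^0)+D_T(\theta^1)\ge\frac{\E W}8\sum_{i=0,1}\PP_i\Big(X_i\ge\frac{\E W}8\Big)\ge\frac{\E W}8\Big(\frac1{12}-\frac1{24}\Big).
\]
By \eqref{eq:alg}, $\E W=\sum_j(T-j)_+(\Delta k)_j^2\ge T\|\Delta k\|^2-C$. Since $g^{\theta^0}(k)=0$, \eqref{eq:grad2} and \eqref{eq:toeplitz} give
\[
\Lambda\|\Delta k\|\ge\|g^{\theta^1}(k)\|\ge\|[z(\Delta h)^*k]_+\|-\|\Delta f\|.
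\]
As $T\|\Delta f\|^2\le C$, the claim follows from Proposition \ref{prop:gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:cover} gives $\fE_T(\cK_\beta)\asymp T^{1/(4+2\beta)}$ and $\fE_T(\cM_\beta)\asymp\log^3T$. So (1) follows from Theorem \ref{thm:entropy}. The upper bounds in (2) and (3) follow from Theorem \ref{thm:upper}. Since $\cM_\beta\subset\cK_\beta$, it remains to prove the lower bounds in (2) and (3) for $\cM_\beta$.

\emph{Lower bound in (2).} We hide an increase of the signal behind a change in slowly decaying impact. For $0\le r<1$, the sequence $\chi_r=(1-z)/(1-rz)=1-(1-r)z/(1-rz)$ satisfies
\begin{equation}\label{eq:chi}
\|\chi_r\|_1\le2,\qquad\|1-\chi_r\|\le\sqrt{1-r},\qquad\|(1-z)(1-\chi_r)\|_1\le2(1-r).
\end{equation}
Let $\tau=T^{1/(3+2\beta)}$ and $r_i=1-i/\tau$ for $i=1,2$. Then $\chi=\chi_{r_1}\chi_{r_2}$ satisfies $\|\chi\|_1\le4$ and $\|1-\chi\|\le4\tau^{-1/2}$. Put $\gamma=c_1\tau^{-\beta}$, where $c_1>0$ is such that $4c_1(1+x)^\beta e^{-x}\le L$ for all $x\ge0$. Then $4\gamma e^{-j/\tau}\le L(1+j)^{-\beta}$ for all $j\ge0$. The first model is
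\[
\alpha^0=\psi,\qquad G^0_j=\gamma(r_1^j+r_2^j).
\]

We first approximate $k=k^{\theta^0}$. Define $\nu\in(0,1)$ by $\nu/(1-\nu)^2=\gamma/\phi$. As $\gamma\le L$, we have $1-\nu\ge c$. By \eqref{eq:chi}, $\|h^0-2\gamma(1-z)\|_1\le C/\tau$. So $\Phi^0$ is within $C/\tau$ in $\ell^1$ of
\[
\bar\Phi=2\phi+2\gamma(2-z-z^{-1})=\frac{2\phi}{(1-\nu)^2}(1-\nu z)(1-\nu z^{-1}).
\]
Let $d=2\phi(1-\nu\rho)/(1-\nu)^2\ge2\phi$ and $\bar k=\psi/(d(1-\nu z))$. Since $[z^{-1}\psi]_+=\rho\psi$, we have $[\bar\Phi\bar k]_+=\psi$. Hence $\|g^{\theta^0}(\bar k)\|\le C/\tau$, and \eqref{eq:toeplitz} gives $\|k-\bar k\|\le C/\tau$.

For a small constant $a\in(0,1]$, put $\eps=a\gamma/\tau$, so that $T\eps^2=a^2c_1^2\tau$. Define $\theta^1$ by $\Delta\alpha=\eps\psi/d$ and
\[
\Delta G=-\frac{\eps z(1-\nu z)}{(1-r_1z)(1-r_2z)}=\frac{\eps\nu}{r_1r_2}-\frac{a\gamma(1-\nu/r_1)}{1-r_1z}+\frac{a\gamma(1-\nu/r_2)}{1-r_2z}.
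\]
For large $T$ we have $r_2>\nu$. The kernel $G^1$ is then represented by a measure with a non-negative atom at $0$, and with atoms of size in $[0,2\gamma]$ at $r_1$ and $r_2$. Also $G^1_0=G^0_0$. Thus $G^0,G^1\in\cM_\beta$, and $\alpha^1\in\cS_2$ for large $T$.

We have $\Delta h=-\eps z(1-\nu z)\chi$, so $\|\Delta h\|_1\le8\eps$. Moreover,
\[
\Delta f=\frac\eps d\,z\psi(1-\chi)+(\Delta h)(k-\bar k),\qquad\text{so that}\qquad T\|\Delta f\|^2\le CT\eps^2/\tau\le Ca^2.
\]
We fix $a$ such that Lemma \ref{lem:two} applies. Next, $z(\Delta h)^*=-\eps(1-\nu z^{-1})\chi^*$, and $\|k\|\ge\|\psi\|/\Lambda$ by \eqref{eq:toeplitz}. For large $T$ this gives
\[
\|[z(\Delta h)^*k]_+\|\ge\eps\big((1-\nu)\|k\|-2\|1-\chi\|\,\|k\|_1\big)\ge c\eps.
\]
Lemma \ref{lem:two} now yields $\fR_T(\cS_2,\cM_\beta)\ge c\min\{\eps^{-2},T\eps^2\}-C\ge c\tau-C$.

\emph{Lower bound in (3).} Here $\psi$ is arbitrary. Let $\alpha^0=\psi$ and $G^0(z)=L$. The filter $k=k^{\theta^0}$ is non-zero and does not depend on $T$. With $\eps=T^{-1/4}$, set
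\[
\Delta G=\frac{\eps z}{2-z},\qquad\Delta\alpha=-\frac{\eps(1-z)^2}{2-z}\,k.
\]
Then $G^1_j=(L-\eps)\mathbf 1_{\{j=0\}}+\eps2^{-j}$ and $\ns{\Delta\alpha}\le C\eps$. So $\theta^1\in\cS_3\times\cM_\beta$ for large $T$. By construction, $\Delta f=0$ and $\|\Delta h\|_1\le4\eps$. Let $\mathsf L=[z^{-1}\,\cdot\,]_+$ be the left shift on causal $\ell^2$ sequences. Then
\[
[z(\Delta h)^*k]_+=\eps(1-\mathsf L)^2(2-\mathsf L)^{-1}k.
\]
Since $1-\mathsf L$ is injective, the norm of this sequence is a positive constant times $\eps$. Lemma \ref{lem:two} gives $\fR_T(\cS_3,\cM_\beta)\ge c\sqrt T-C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Let $T=2m$, $G^0(z)=L$ and $G^1(z)=L(1+z^{m+1})$. The symbols $\Phi^i=2\phi+2|1-z|^2\operatorname{Re}G^i$ lie in $[2\phi,2\phi+16L]$, so \eqref{eq:foc} holds in both models. Their difference
\[
\Gamma=L(2-z-z^{-1})(z^{m+1}+z^{-m-1})
\]
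has no lags of modulus less than $m$. Hence it does not connect two periods in the same half of $\{1,\dots,T\}$.

Suppose that, along a sequence of even $T$, some algorithms have regret $o(T)$ in both models. Run them with the same noise and seed, and call the positions $Q^0,Q^1$. By \eqref{eq:foc}, $\E\|Q^i\|^2=O(T)$. The two models produce the same observations in the first half, so $V=Q^1-Q^0$ vanishes there. Let $Y\in\cA$ satisfy $\E\|Y\|^2=O(T)$. By \eqref{eq:foc}, $\E\ip{Y,w-\Phi^iQ^i}=o(T)$ for $i=0,1$. Subtracting, we get $\E\ip{Y,\Phi^0V+\Gamma V+\Gamma Q^0}=o(T)$.

Let $k$ be the optimal filter for $G^0$, and let $X$ and $X'$ be the restrictions of $kw$ to the first and the second half. By Proposition \ref{prop:gap}, $\E\|Q^0-X-X'\|^2=o(T)$. For $1\le t\le T$, the variable $(\Gamma X')_t$ involves only $(kw)_{t+j}$ with $j\ge m$. So $\E[(\Gamma X')_t\mid\cF_t]\to0$ in $L^2(\PP)$, uniformly in $t$. It follows that
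\[
\E\ip{Y,\Phi^0V+\Gamma V+\Gamma X}=o(T).
\]
We make three choices of $Y$. First take $Y=X$. Since $\ip{X,\Gamma X}=0$ and $\E\ip{X,\Phi^0V}=\Phi^0_1\E[X_mV_{m+1}]=O(\sqrt T)$, we get $\E\ip{X,\Gamma V}=o(T)$. Next take $Y=V$. As $\ip{V,\Gamma V}=0$ and $\Gamma$ is symmetric, we get $\E\|V\|^2=o(T)$. Finally, let $Y$ be the restriction of $\Gamma X$ to $\{1,\dots,T\}$, which is adapted. This gives $\E\|Y\|^2=o(T)$. However, $Y_{m+i}=-L((1-z)^2kw)_i$ for $1\le i\le m$, and $k_0=\Psi(0)^{-2}>0$ by \eqref{eq:k}. Thus $\E\|Y\|^2\ge mL^2k_0^2$, a contradiction.
\end{proof}

\section{Proofs of Lemmas \ref{lem:wh} and \ref{lem:iso} and Proposition \ref{prop:cover}}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:wh}]
To obtain bounds which are uniform in $G$, we use the squaring argument of Brandenburg \cite{Bra}; see also \cite{GK}. By \eqref{eq:alg}, $2^{s+1}\ns\cdot$ is a Banach algebra norm. For every integer $m\ge1$, we have $\|f\|_1\le\sqrt{2m}\|f\|+m^{-s}\ns f$. Optimising over $m$ and using \eqref{eq:alg} gives
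\[
\ns{f^2}\le C\|f\|^\vartheta\ns f^{2-\vartheta},\qquad\vartheta=2s/(2s+1).
\]
Let $F=1-\Phi/\Lambda$. By Lemma \ref{lem:apriori}, $\ns F\le C$, $F(1)=\kappa$ and $0\le F\le\kappa$ on the circle. In particular, $\|F^n\|\le\kappa^n\le\ns{F^n}$. The non-negative numbers $x_i=2^{-i}\log(\ns{F^{2^i}}/\kappa^{2^i})$ therefore satisfy
\[
x_0\le C,\qquad x_{i+1}\le(1-\vartheta/2)x_i+C2^{-i}.
\]
So $x_i\to0$ uniformly in $G$. Since $\kappa<1$, there is $n_0$, independent of $G$, with $2^{s+1}\ns{F^{n_0}}\le1/2$. It follows that $\sum_n\ns{F^n}\le C$.

Hence $q=\log\Phi=\log\Lambda-\sum_{n\ge1}F^n/n$ is a real symmetric sequence with $\ns q\le C$. Set $\Psi=\exp([q]_+-q_0/2)$. Then $\Psi\Psi^*=\Phi$, and $\Psi^{\pm1}$ are causal with $\ns{\Psi^{\pm1}}\le C$. The bounds on the disc follow from the maximum principle for $\Psi^{\pm1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:iso}]
Let $p=\lfloor a\sqrt n\rfloor$, with a small absolute constant $a\le1$. Let $\Omega_n$ be the event that $|N_n(v)-n|\le n/2$ for all unit vectors $v$ supported in $\{0,\dots,p-1\}$. If $p=0$, this event is certain. Otherwise, for a fixed such $v$, $N_n(v)$ is a non-negative Gaussian quadratic form whose matrix has trace $n$ and operator norm at most $\|v\|_1^2\le p$. Its squared Frobenius norm is thus at most $np$. Applying \eqref{eq:chaos} to $\pm1/(16p)$ times this matrix, we get
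\[
\PP(|N_n(v)-n|>n/4)\le2e^{-n/(128p)}.
\]
The unit sphere of $\mathbb R^p$ has a $1/4$-net of size at most $9^p$. The maximal modulus of a quadratic form on the sphere is at most twice that on the net \cite[Chapter 4]{Ver}. Hence $\PP(\Omega_n^c)\le2\cdot9^pe^{-n/(128p)}\le2e^{-\sqrt n}$ if $a$ is small.

Let $W=\sum_{t<2n}w_t^2$. Given $v$ with $\ns v\le1$, let $v'$ be its part at lags $j\ge p$. Then $\|v'\|_1\le1/(1+p)\le Cn^{-1/2}$, so $n\|v'\|^2\le C$ and $N_n(v')\le CW/n$. On $\Omega_n$, the triangle inequality gives both claims with remainder $C(1+W/n)$. Outside $\Omega_n$ we use $n\|v\|^2\le n$ and $N_n(v)\le W$. We may therefore take $\Xi_n=C(1+W/n)+(n+W)\mathbf 1_{\Omega_n^c}$. Its expectation is bounded, by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cover}]
\emph{Upper bound for $\cK_\beta$.} Fix an integer $m\ge1$ and let $\delta=m^{-s-1}$. Round each $h_j$ towards zero to a multiple $\delta x_j$, with $x_j\in\mathbb Z$. By Lemma \ref{lem:apriori},
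\[
\|h-\delta x\|^2\le m\delta^2+\delta\sum_{j\ge m}|h_j|\le Cm^{-2s-1}.
\]
Let $\omega(t)=\min(t^{s+1},t^{1/2})$ and $\omega_j=\omega((1+j)/m)$. Summing the tail bound on $h$ over dyadic blocks gives
\[
\sum_j\omega_j|x_j|\le\sum_{j<m}(1+j)^{s+1}|h_j|+m^{s+1/2}\sum_{j\ge m}(1+j)^{1/2}|h_j|\le Cm.
\]
The number of integer sequences with this property is at most
\[
e^{Cm}\prod_{j\ge0}\sum_{l\in\mathbb Z}e^{-\omega_j|l|}=e^{Cm}\prod_{j\ge0}\coth\frac{\omega_j}2\le\exp\Big(Cm+m\int_0^\infty\log\coth\frac{\omega(t)}2\,dt\Big).
\]
The integral is finite. Hence $\log\cN(\cK_\beta,Cm^{-s-1/2})\le Cm$, where $s+1/2=(3+2\beta)/2$.

\emph{Lower bound for $\cK_\beta$.} For $x\in\{0,1\}^m$ let $G_j=\delta\sum_{i=1}^mx_i(m+i-j)_+$, where now $\delta=cm^{-s-1}$. This kernel is convex and non-increasing, vanishes for $j\ge2m$, and is at most $2cm^{-\beta}$. So it belongs to $\cK_\beta$ if $c$ is small. Moreover, $h_{m+i+1}=\delta x_i$. For $m\ge8$, the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy} provides at least $2^{m/8}$ vectors $x$ at mutual Hamming distance at least $m/8$. Thus $\log\cN(\cK_\beta,cm^{-s-1/2})\ge cm$.

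\emph{Upper bound for $\cM_\beta$.} We have $h=\int H_r\,\mu(dr)$, where $H_r=(1-z)^2/(1-rz)$ and $\mu$ has mass at most $L$. Let $d=\lceil\log_2(1/\eps)\rceil$. For $1-2^{-d}\le r\le1$, \eqref{eq:chi} gives $\|H_r-H_1\|\le2\eps$. The map $r\mapsto H_r$ is analytic from the open unit disc to complex $\ell^2$, with $\|H_r\|\le2+2|1-r|/(1-|r|)$. For $0\le i<d$, consider the interval $[1-2^{-i},1-2^{-i-1}]$ and the disc of radius $2^{-i-1}$ about its midpoint. On this disc $\|H_r\|\le12$. By Cauchy's estimates, the Taylor polynomial of degree $d-1$ approximates $H_r$ on the interval to within $C2^{-d}$. Every $h$ is therefore within $C\eps$ of a ball of radius $C$ in a fixed space of dimension at most $d^2+1$. Covering this ball gives $\log\cN(\cM_\beta,C\eps)\le Cd^3$.

\emph{Lower bound for $\cM_\beta$.} For an integer $d\ge1$ and $1\le i\le d^2$, let $x_i=e^{-i/d}$ and $r_i=(1-x_i)/(1+x_i)$. Then $1-r_i\ge e^{-d}$. Hence, for a large constant $C_1$, the kernel $G_j=\sum_ia_ir_i^j$ belongs to $\cM_\beta$ whenever all $a_i$ lie in $[0,e^{-C_1d}]$. The corresponding sequences
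\[
(h_{j+2})_{j\ge0}=\sum_ia_i(1-r_i)^2(r_i^j)_{j\ge0}
\]
fill a parallelepiped of dimension $d^2$. The unit vectors $(1-r_i^2)^{1/2}(r_i^j)_{j\ge0}$ have Gram matrix $\big(2\sqrt{x_ix_l}/(x_i+x_l)\big)_{i,l}$. By Cauchy's determinant formula, its determinant is
\[
\prod_{i<l}\tanh^2\frac{l-i}{2d}\ge\exp\Big(-4d^3\int_0^\infty\log\coth t\,dt\Big).
\]
So the parallelepiped has volume at least $e^{-Cd^3}$. A ball of radius $\eps$ covers a part of it of volume at most $(2\eps)^{d^2}$. Thus $\log\cN(\cM_\beta,\eps)\ge d^2\log(1/(2\eps))-Cd^3$. Taking $d=\lfloor c\log(1/\eps)\rfloor$ with $c$ small completes the proof.
\end{proof}

\end{document}
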